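\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}
\newcommand{\E}{\mathsf{E}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mbf}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\vep}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\bbS}{\mathbb{S}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}[section]
\newtheorem{ex}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\allowdisplaybreaks

\title{\bf The price of heavy tails in segmenting\\ factor-adjusted vector autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
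\maketitle

\begin{abstract}
Cho, Maeng, Eckley and Fearnhead segment a $p$-variate time series of length $n$ which is the sum of a dynamic factor component and a vector autoregression (VAR). When the shocks have only $\nu>4$ moments and the loadings at lag $\ell$ are $O(\ell^{-\vs})$ with $\vs>2$, their guarantees need segments longer than $n^{2/\nu}$ for the first component and $(np)^{2/\nu}$ for the second. We determine, up to a logarithmic factor, how far these lengths can be reduced. Assume strong factors, independent shock sequences, bounded absolute row sums of the VAR coefficients and $p\ge n^{2/\nu}$. With at most $K\ge4$ changes, whose sizes exceed a small constant, the critical length is $\log n+K^{1/(\nu\vs-1)}$ for the factor component and $\log(np)+K^{1/(\nu\vs-1)}$ for the VAR. If the number of changes is unrestricted, the polynomial term becomes $n^{1/(\nu\vs)}$. The lower bound comes from an example in which the delayed response to one large common shock imitates a whole segment of either component. The upper bound is attained by a median-of-means procedure that screens out such responses. Both bounds extend to shrinking changes, the upper one for sizes above order $p^{-1}$ and $p^{-1/2}$ respectively.
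\end{abstract}

\noindent{\it Keywords: data segmentation, heavy tails, minimax lower bound, dynamic factor model, vector autoregression}

\section{Introduction}

Factor-adjusted VAR models describe a large panel of time series by a few common shocks together with a network of idiosyncratic links \citep{fnets}. \citet{cmef}, hereafter CMEF, let both parts change over time and estimate the two sets of change points. Their theory is unusual in allowing, at once, shocks with only $\nu>4$ moments and loadings that decay only like $\ell^{-\vs}$. This generality is expensive. For Gaussian data the required segment length is logarithmic in $n$ and $p$, whereas under the moment condition it is a power of $n$ or of $np$. The powers come from the deviation inequalities of \citet{zw} for sample autocovariances and spectra.

One might expect a robust estimator to remove them. For mean changes in independent univariate data, finite moments cost essentially nothing in the detection boundary \citep{liyu}. \citet{lcwy} find the cost of heavy tails in high-dimensional mean change testing, and show that sub-Gaussian rates return once the change is a logarithmic distance from the ends of the sample. Under geometric mixing, truncation gives rates close to the Gaussian ones for VAR estimation \citep{wt} and for static factor-adjusted VAR estimation \citep{dc}; see also \citet{xglk} on robust autocovariance estimation. \citet{ck} give upper bounds for mean changes under heavy tails and dependence. We know of no lower bound for the heavy-tailed model of CMEF, nor of an improvement on their heavy-tailed rates.

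We show that most of the polynomial cost can be removed and that a specific part of it cannot. Table~\ref{tab} compares the rates, and the contributions are as follows.

\begin{table}[ht]
\centering
\caption{\small Sufficient segment length and localisation error under Assumption~\ref{assum}, for changes of fixed size, of order $K$ changes in each component, and $p\ge n^{2/\nu}$. For CMEF, $G$ is the window length, and logarithmic and kernel bandwidth factors are omitted.}
\label{tab}
\medskip
{\small
\begin{tabular}{llll}
\toprule
Component & Result & Segment length & Localisation\\
\midrule
Factor-driven & CMEF, Theorem 4.1 & $n^{2/\nu}$ & $(GK)^{2/(\nu-2)}$\\
& Corollary~\ref{cor} & $\log n+K^{1/(\nu\vs-1)}$ & $\log n+K^{1/(\nu\vs-1)}$\\
VAR & CMEF, Theorem 4.3 & $(np)^{2/\nu}$ & $(GKp)^{2/(\nu-2)}$\\
& Corollary~\ref{cor} & $\log(np)+K^{1/(\nu\vs-1)}$ & $\log(np)+K^{1/(\nu\vs-1)}$\\
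\bottomrule
\end{tabular}}
\end{table}

\paragraph{A polynomial lower bound.} A large common shock leaves an \emph{echo}, namely the tail of the loading filter multiplied by the shock. We construct echoes that cannot be told apart from a true segment. As a result, if segments may be shorter than $K^{1/(\nu\vs-1)}$ by a logarithmic factor, no method can consistently count the changes. This holds for the VAR changes even when the VAR is Gaussian, because the obstruction comes from the other latent component.

\paragraph{A matching upper bound.} When factors are strong, a large common shock shows up across the panel, so its echo can be discarded. Discarding does harm only near a change point. For $p\ge n^{2/\nu}$ the cost is therefore a power of $K$, with no power of $n$ or $p$. With finitely many changes, heavy tails then leave the order of the critical length unchanged.

\paragraph{Scope.} The two bounds on the polynomial term differ by a factor of at most $\log^{2/7}G$, where $2G$ is the minimal segment length. The lower bound on localisation to accuracy $r$ is proved only when $G$ is at most of order $r^{2\vs-1}$. Our procedure serves to show attainability: its tuning uses the constants of the model class, and we make no claim about its practical performance.

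\medskip
Section~\ref{sec:model} defines the model and the risk, Section~\ref{sec:method} describes the procedure, and Section~\ref{sec:theory} states the bounds. All proofs are in the Appendix. Results of CMEF are numbered as in arXiv:2204.02724.

\paragraph{Notation.} We write $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ for entrywise norms, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_1$ for the largest absolute column sum. For a random variable, $\|X\|_\nu=(\E|X|^\nu)^{1/\nu}$. Intervals of times or lags are sets of integers, $L$ is the lag operator and $\iota=\sqrt{-1}$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the parameters $(\nu,\vs,\Xi,q,d)$ below and may change between appearances.

\section{Piecewise stationary factor-adjusted VAR model}
\label{sec:model}

\subsection{Model}

The data are $\mbf X_t=\bm\chi_t+\bm\xi_t\in\R^p$, $1\le t\le n$, with
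\begin{align*}
\bm\chi_t&=\bm\chi^{[k]}_t=\sum_{\ell\ge0}\mbf B^{[k]}_\ell\mbf u^{[k]}_{t-\ell}, && \theta_{\chi,k}<t\le\theta_{\chi,k+1},\quad 0\le k\le K_\chi,\\
\bm\xi_t&=\bm\xi^{[k]}_t=\sum_{\ell\ge0}\mbf D^{[k]}_\ell(\bm\Gamma^{[k]})^{1/2}\bm\vep_{t-\ell}, && \theta_{\xi,k}<t\le\theta_{\xi,k+1},\quad 0\le k\le K_\xi.
\end{align*}
Both sequences of end points run from $0$ to $n$. The vector $\mbf u^{[k]}_t$ consists of some of the coordinates of $\mbf u_t\in\R^q$. The process $\bm\xi^{[k]}_t$ is a causal VAR($d$) with coefficients $\bm\beta^{[k]}=[\mbf A^{[k]}_1,\ldots,\mbf A^{[k]}_d]^\top$ and positive definite innovation covariance $\bm\Gamma^{[k]}$. As in the proofs of CMEF, each segment is a piece of a stationary process indexed by $\Z$, and the pieces share their shocks.

Put $\bm\Gamma^{[k]}_\chi(\ell)=\E\{\bm\chi^{[k]}_{t-\ell}(\bm\chi^{[k]}_t)^\top\}$ and $\bm\Sigma^{[k]}_\chi(\omega)=(2\pi)^{-1}\sum_\ell\bm\Gamma^{[k]}_\chi(\ell)e^{-\iota\ell\omega}$, and define $\bm\Gamma^{[k]}_\xi(\ell)$ likewise. Let $\mathbb G^{[k]}$ be the covariance matrix of the stacked vector $(\bm\xi^{[k]}_{t-1},\ldots,\bm\xi^{[k]}_{t-d})$ and $\mbf g^{[k]}$ its covariance with $\bm\xi^{[k]}_t$, so that $\mathbb G^{[k]}\bm\beta^{[k]}=\mbf g^{[k]}$. We use the sizes of change introduced by CMEF, dividing the first by $p$:
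\[
\delta_{\chi,k}=\frac1p\sup_\omega\big\|\bm\Sigma^{[k]}_\chi(\omega)-\bm\Sigma^{[k-1]}_\chi(\omega)\big\|,\qquad
\delta_{\xi,k}=\big|\mathbb G^{[k]}(\bm\beta^{[k]}-\bm\beta^{[k-1]})\big|_\infty .
\]

\subsection{Assumptions}

Fix $\nu>4$, $\vs>2$ and $\Xi\ge12+\sqrt\nu$, and let $\kappa(\ell)=(1+|\ell|)^{-\vs}$.

\begin{assum}
\label{assum}
The following hold for every segment and every $\ell\ge0$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item The arrays $\{u_{jt}\}$ and $\{\vep_{it}\}$ are independent. Each is i.i.d.\ with mean $0$, variance $1$ and $\|\cdot\|_\nu\le\Xi$.
\item Each row of $\mbf B^{[k]}_\ell$ has Euclidean norm at most $\Xi\kappa(\ell)$. With $\mc B(\omega)=\sum_\ell\mbf B^{[k]}_\ell e^{-\iota\ell\omega}$, we have $\mc B(\omega)^*\mc B(\omega)\succeq(p/\Xi)\mbf I$ for all $\omega$.
\item $\|\mbf D^{[k]}_\ell\|\le\Xi\kappa(\ell)$, $\|\bm\Gamma^{[k]}\|\le\Xi$ and $\|\bm\beta^{[k]}\|_1\le\Xi$.
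\end{enumerate}
\end{assum}

\begin{rem}
Part (i) is Assumption 4.1(i) of CMEF, with the two arrays independent rather than uncorrelated. Part (ii) corresponds to their Assumptions 2.3 and 4.3, with the eigenvalue bound taken uniform. Part (iii) follows from their Assumption 2.2, apart from the bound on $\|\bm\beta^{[k]}\|_1$, which they carry as a factor in their rates. Our lower bounds do not exploit the places where Assumption~\ref{assum} is weaker than theirs. They use one strong factor and a VAR(1) with diagonal innovation covariance and at most one non-zero coefficient.
\end{rem}

\subsection{Minimax risk}

Let $\bullet\in\{\chi,\xi\}$ be the component to be segmented, and let $K,G,r$ be positive integers. The class $\mc P_\bullet$ consists of the models satisfying Assumption~\ref{assum} in which $K_\chi+K_\xi\le K$, every segment of either component has length at least $2G$, and $\delta_{\bullet,k}\ge\delta$ for all $k$. Changes in the other component may be arbitrarily small, and arbitrarily close to those of $\bullet$. Define
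\[
\mc R_\bullet(r)=\inf\ \sup_{\mc P_\bullet}\ \p\Big(\wh K\ne K_\bullet\ \text{ or }\ \max_k|\wh\theta_k-\theta_{\bullet,k}|>r\Big),
\]
where the infimum is over all estimators $\wh\theta_1<\cdots<\wh\theta_{\wh K}$. We call the event in this display \emph{failure}. The risk $\mc R_\bullet(\infty)\le\mc R_\bullet(r)$ is that of merely counting the changes.

The two components are treated together through the notation
\[
(m,p_\bullet)=\begin{cases}(\delta^{-1/(\vs-1)},\,1)&\text{if }\bullet=\chi,\\ (1,\,p)&\text{if }\bullet=\xi,\end{cases}
\qquad N=\frac m{\delta^2},\qquad v=\frac\delta m,\qquad \psi(x)=x^{1-\nu\vs}v^{-\nu/2}.
\]
The hardest change in $\bm\chi_t$ is a spectral bump of height $\delta$ and width $1/m$. In both cases, $v$ is the variance of an added noise that produces a change of size $\delta$.

\section{Methodology}
\label{sec:method}

The following informal calculation explains the function $\psi$ and motivates the procedure.

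\begin{ex}
Suppose that $u_\tau=M$. At lags of order $r$, this shock adds $M\mbf B_\ell$ to $\mbf X_{\tau+\ell}$. The assumptions allow this to be any array with entries of order $Mr^{-\vs}$. Once $M\asymp r^\vs\sqrt v$, it can look like a sample of noise with variance $v$. A shock of that size can occur in a given window of length $r$ with probability of order $rM^{-\nu}\asymp\psi(r)$. There are $n/r$ windows in the sample, but only about $K$ of them are next to a change point.
\end{ex}

The inputs are $\delta$ and the desired accuracy $r$. For tuning constants $c_1,c_2,C_1,C_2$, set
\[
\epsilon=c_1\delta,\qquad a=c_2\sqrt v,\qquad \Lambda=\lceil C_1\log(np_\bullet)\rceil,\qquad b=\Big\lfloor\frac r{27\Lambda}\Big\rfloor,\qquad w=\Lambda b .
\]
Cut the sample into consecutive \emph{triples} of length $9w$, ignoring any remainder, and cut each triple into three \emph{cells} of length $3w$. Cut the middle third of each cell into \emph{blocks} $(s_j,s_j+b]$, $1\le j\le\Lambda$.

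\subsection{Step 1: Screening for echoes}

For each block compute
\[
\wh f_j=\frac1{\sqrt p}\sum_{t=1}^n\kappa_b(s_j-t)\,|\mbf X_t|_2,\qquad\text{where}\quad \kappa_b(h)=\kappa(h)\min\Big\{1,\sqrt{(1+|h|)/b}\Big\}.
\]
A cell is \emph{discarded} if $\wh f_j>a$ for at least $\Lambda/16$ of its blocks.

\subsection{Step 2: Robust local estimation}

Let $\wh{\bm\Gamma}_j(\ell)=b^{-1}\sum\mbf X_{t-\ell}\mbf X_t^\top$, summed over those $t$ for which $t$ and $t-\ell$ both lie in block $j$. We combine the blocks of a cell by the median of \citet{ny} and \citet{hs}. Among $\Lambda$ points of a normed space, this is the one at the centre of the smallest ball that holds more than half of them. If more than half lie within $\epsilon$ of some point, the median lies within $3\epsilon$ of it. Each cell yields an estimate $\wh{\bm\Phi}$ of a segment parameter $\bm\Phi^{[k]}$, with errors measured in a norm $\|\cdot\|_\bullet$.

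\paragraph{Factor-driven component.} Let $\bar m=\lceil\epsilon^{-1/(\vs-1)}\rceil$. At each frequency $\omega=2\pi l/n$, $1\le l\le n$, let $\wh{\bm\Phi}(\omega)$ be the median, in $|\cdot|_2$, of the matrices $(2\pi p)^{-1}\sum_{|\ell|\le\bar m}\wh{\bm\Gamma}_j(\ell)e^{-\iota\ell\omega}$. The target is $\bm\Phi^{[k]}=\bm\Sigma^{[k]}_\chi/p$, and $\|\cdot\|_\chi$ is the largest spectral norm over these frequencies.

\paragraph{VAR component.} Let $\bar m=\lceil\epsilon^{-1/2}\rceil$. Take entrywise medians of $\wh{\bm\Gamma}_j(\ell)$ for $0\le\ell\le2\bar m+d$. Arrange them in a block Toeplitz estimate $\wh\bbS$ of the covariance matrix of $2\bar m+d+1$ consecutive observations, which we index by $-\bar m,\ldots,\bar m+d$. Let $\wt\bbS$ be a symmetric positive semi-definite matrix nearest to $\wh\bbS$ in $|\cdot|_\infty$. For each coordinate vector $\mbf e$ with time index in $[0,d]$, let
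\[
\wh{\mbf x}(\mbf e)\in\arg\min_{\mbf x\in\mc V}\ (\mbf e-\mbf x)^\top\wt\bbS(\mbf e-\mbf x),\qquad \mc V=\{\mbf x:\ |\mbf x|_1\le C_2,\ |\mbf x|_2\le C_2/\sqrt p\}.
\]
The entries of $\wh{\bm\Phi}$ are $(\mbf e-\wh{\mbf x}(\mbf e))^\top\wt\bbS(\mbf e'-\wh{\mbf x}(\mbf e'))$. The target $\bm\Phi^{[k]}$ is the covariance matrix of $(\bm\xi^{[k]}_0,\ldots,\bm\xi^{[k]}_d)$, and $\|\cdot\|_\xi=|\cdot|_\infty$. This factor adjustment borrows the gross-exposure constraint of \citet{fzy} and the diversified weights of \citet{fl}.

\subsection{Step 3: Change point detection}

Let $\Delta=\delta/(1+\Xi)$. A triple is \emph{accepted} if none of its cells is discarded and its three estimates are pairwise within $\Delta/10$. Its \emph{value} is the estimate from its middle cell. List the accepted triples in time order. Whenever two successive values are more than $\Delta/2$ apart, declare a change point at the end of the earlier triple.

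\section{Theoretical properties}
\label{sec:theory}

\subsection{Lower bounds}

\begin{thm}
\label{thm:lower}
There is a constant $c>0$ such that the following hold for $\bullet\in\{\chi,\xi\}$ whenever
\begin{equation}
\label{eq:lowcond}
p\ge4,\qquad n\ge20G,\qquad 4\le K\le n/G,\qquad \delta\le c .
\end{equation}
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $G\ge1/v$, then $\mc R_\bullet(\infty)\ge c\min\{1,\,K\psi(G)\log^{-\nu/2}G\}$.
\item If $1/v\le r\le G/2$ and $G\le cr^{2\vs-1}$, then $\mc R_\bullet(r)\ge c\min\{1,\,K\psi(r)\log^{-\nu/2}r\}$.
\item If $G\le cN\log(np_\bullet/G)$, then $\mc R_\bullet(\infty)\ge1/4$.
\end{enumerate}
The bounds remain true when $\bm\vep_t$ is required to be Gaussian, and (c) remains true when $\mbf u_t$ is too.
\end{thm}

Part (c) follows from a standard second moment argument. Parts (a) and (b) are the main results. In the example for (a), a stretch of added noise is either a true segment or an echo. In the example for (b), the noise level rises twice, once at a change point and once at the onset of an echo, and the data do not reveal which came first. The least favourable law of $u_{jt}$ is a Gaussian with rare jumps, whose size depends on $G$ or $r$ and on $\delta$. The condition $K\le n/G$ is no restriction, since no more changes fit into the sample.

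\begin{rem}
A large shock that propagates through a filter is an innovational outlier in the sense of \citet{fox}. It is also well known that one such shock drives the large deviations of a heavy-tailed linear process \citep{ms}. What we add is that the resulting path can be given nearly the law of a true change in either component, so that the obstruction applies to every estimator.
\end{rem}

\subsection{Consistency of the procedure}

\begin{thm}
\label{thm:upper}
There are tuning constants and a constant $C$ such that the following hold uniformly over $\mc P_\bullet$. Suppose that $CN\log(np_\bullet)\le r\le G/2$ and
\begin{equation}
\label{eq:floor}
C/p\le\delta\le1\ \text{ if }\bullet=\chi,\qquad C/\sqrt p\le\delta\le1\ \text{ if }\bullet=\xi .
\end{equation}
\begin{enumerate}[label=(\alph*),noitemsep]
\item The procedure of Section~\ref{sec:method} fails with probability at most
\[
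C\Big(K+\frac n{r\,p^{\nu/2}}\Big)\psi(r).
\]
\item If $\mbf u_t$ is Gaussian and Step 1 is omitted, it fails with probability at most $n^{-\nu\vs}$.
\end{enumerate}
\end{thm}

The procedure uses neither $K$ nor the numbers of factors in the segments. By (b), heavy tails in the $p$ idiosyncratic shocks alone do not change the order of the required segment length. If $p\ge n^{2/\nu}$ and the conditions of Theorems~\ref{thm:lower}(b) and~\ref{thm:upper} both hold, the minimax risk itself is $\min\{1,K\psi(r)\}$ up to a factor $C\log^{\nu/2}r$. The lower limits on $\delta$ in \eqref{eq:floor} serve to separate the two components. CMEF need them too, and we do not study whether they are sharp.

\subsection{The critical segment length}

\begin{cor}
\label{cor}
Let
\[
G^*_\bullet=\frac m{\delta^2}\log(np_\bullet)+G^{\mathrm{echo}}_\bullet,\qquad G^{\mathrm{echo}}_\bullet=\Big\{K\Big(\frac m\delta\Big)^{\nu/2}\Big\}^{1/(\nu\vs-1)} .
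\]
\begin{enumerate}[label=(\alph*),noitemsep]
\item Along any sequence satisfying \eqref{eq:floor}, $r\le G/2$, $r/G^*_\bullet\to\infty$ and $n=O(Krp^{\nu/2})$, we have $\mc R_\bullet(r)\to0$.
\item Assume \eqref{eq:lowcond}. If $G\le cN\log(np_\bullet/G)$ or $G\log^{2/7}G\le G^{\mathrm{echo}}_\bullet$, then $\mc R_\bullet(\infty)\ge c$.
\end{enumerate}
\end{cor}

\begin{rem}
\begin{enumerate}[label=(\roman*),noitemsep]
\item The last condition in (a) holds if $p\ge n^{2/\nu}$. Taking $r=\lfloor G/2\rfloor$, we then see that $G^*_\bullet$ is the critical length up to the factor $\log^{2/7}G$, provided that $\log(np_\bullet/G)\asymp\log(np_\bullet)$.
\item If the number of changes is unrestricted, that is $K=\lfloor n/G\rfloor$, the last condition in (a) holds at $r=\lfloor G/2\rfloor$ for every $p$. The polynomial threshold for $G$ becomes $n^{1/(\nu\vs)}v^{-1/(2\vs)}$. For example, with $\nu=5$, $\vs=3$, $p=n$ and fixed $\delta$, CMEF need segments longer than $n^{4/5}$ to segment the VAR. The correct exponent is $1/15$.
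\item For small changes, both stages of CMEF also need $G$ to exceed $\delta^{-3}$ times a logarithm. For $\bm\chi_t$ the correct power is $N=\delta^{-2-1/(\vs-1)}$, which tends to theirs as $\vs\downarrow2$. For $\bm\xi_t$ it is $\delta^{-2}$.
\end{enumerate}
\end{rem}

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem[Barigozzi et al.(2024)]{fnets} Barigozzi, M., Cho, H. and Owens, D. (2024). FNETS: Factor-adjusted network estimation and forecasting for high-dimensional time series. {\it J. Bus. Econom. Statist.} 42.
\bibitem[Boucheron et al.(2013)]{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.
\bibitem[Cho and Kirch(2022)]{ck} Cho, H. and Kirch, C. (2022). Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. {\it Ann. Inst. Statist. Math.} 74.
\bibitem[Cho et al.(2024)]{cmef} Cho, H., Maeng, H., Eckley, I. A. and Fearnhead, P. (2024). High-dimensional time series segmentation via factor-adjusted vector autoregressive modelling. {\it J. Amer. Statist. Assoc.} 119. arXiv:2204.02724.
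\bibitem[Dijk and Cho(2025)]{dc} Dijk, D. and Cho, H. (2025). Tail-robust estimation of factor-adjusted vector autoregressive models for high-dimensional time series. arXiv:2509.22235.
\bibitem[Fan and Liao(2022)]{fl} Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. {\it J. Amer. Statist. Assoc.} 117.
\bibitem[Fan et al.(2012)]{fzy} Fan, J., Zhang, J. and Yu, K. (2012). Vast portfolio selection with gross-exposure constraints. {\it J. Amer. Statist. Assoc.} 107.
\bibitem[Fox(1972)]{fox} Fox, A. J. (1972). Outliers in time series. {\it J. R. Stat. Soc. B} 34.
\bibitem[Fuk and Nagaev(1971)]{fn} Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. {\it Theory Probab. Appl.} 16.
\bibitem[Gr\"ochenig and Klotz(2014)]{gk} Gr\"ochenig, K. and Klotz, A. (2014). Norm-controlled inversion in smooth Banach algebras, II. {\it Math. Nachr.} 287.
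\bibitem[Hsu and Sabato(2016)]{hs} Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. {\it J. Mach. Learn. Res.} 17.
\bibitem[Jaffard(1990)]{jaf} Jaffard, S. (1990). Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications. {\it Ann. Inst. H. Poincar\'e C} 7.
\bibitem[Li et al.(2023)]{lcwy} Li, M., Chen, Y., Wang, T. and Yu, Y. (2023). Robust mean change point testing in high-dimensional data with heavy tails. arXiv:2305.18987.
\bibitem[Li and Yu(2021)]{liyu} Li, M. and Yu, Y. (2021). Adversarially robust change point detection. {\it Adv. Neural Inf. Process. Syst.} 34.
\bibitem[Mikosch and Samorodnitsky(2000)]{ms} Mikosch, T. and Samorodnitsky, G. (2000). The supremum of a negative drift random walk with dependent heavy-tailed steps. {\it Ann. Appl. Probab.} 10.
\bibitem[Nemirovski and Yudin(1983)]{ny} Nemirovski, A. and Yudin, D. (1983). {\it Problem Complexity and Method Efficiency in Optimization}. Wiley.
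\bibitem[Wang and Tsay(2023)]{wt} Wang, D. and Tsay, R. S. (2023). Rate-optimal robust estimation of high-dimensional vector autoregressive models. {\it Ann. Statist.} 51.
\bibitem[Xu et al.(2026)]{xglk} Xu, H., Guerrier, S., Li, R. and Ke, Y. (2026). On tail-robust autocovariance matrix estimation for high-dimensional and potentially nonstationary time series. arXiv:2609.04418.
\bibitem[Zhang and Wu(2021)]{zw} Zhang, D. and Wu, W. B. (2021). Convergence of covariance and spectral density estimates for high-dimensional locally stationary processes. {\it Ann. Statist.} 49.
\end{thebibliography}}

\appendix
\numberwithin{equation}{section}

\section{Proofs}

The lemmas of Section~\ref{sec:prelim} are used only for Theorem~\ref{thm:upper}. Section~\ref{sec:pf:lower} can be read on its own.

\subsection{Preliminary lemmas}
\label{sec:prelim}

The definition of $\kappa_b$ gives
\begin{equation}
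\label{eq:k1}
\max\{b^{-1/2}\kappa(h),(b+|h|)^{-\vs}\}\le\kappa_b(h)\le\kappa(h),\qquad \sum_h\kappa_b(h)\le\frac C{\sqrt b},
\end{equation}
and, for $h\ge0$,
\begin{equation}
\label{eq:k2}
\Big\{\frac1b\sum_{i=1}^b\kappa(h+i)^2\Big\}^{1/2}\le C\kappa_b(h).
\end{equation}
We also have
\begin{equation}
\label{eq:k3}
\sum_\ell\phi(h-\ell)\kappa(\ell)\le C\phi(h)\qquad\text{for }\phi=\kappa,\ \kappa_b\ \text{ and }\ (w+|\cdot|)^{-\vs}.
\end{equation}
For the first two, splitting the sum at $|\ell|=|h|/2$ bounds it by $C\phi(h)\sum\kappa+C\kappa(h)\sum\phi$, and \eqref{eq:k1} applies. For the third, split at $|\ell|=(w+|h|)/2$. In particular, $|\bm\Gamma^{[k]}_\chi(\ell)|_\infty+\|\bm\Gamma^{[k]}_\xi(\ell)\|\le C\kappa(\ell)$.

Part (b) of the next lemma is a uniform version of the inversion theorem of \citet{jaf}. We prove it by the usual repeated squaring, as in \citet{gk}.

\begin{lem}
\label{lem:filter}
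In every segment:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\|\mbf D^{[k]}_\ell\|\le C\rho^\ell$ for a constant $\rho\in(0,1)$;
\item $\mbf u^{[k]}_t=\sum_{\ell\in\Z}\mbf W_\ell\,\bm\chi^{[k]}_{t-\ell}$ for some matrices with $|\mbf W_\ell|_\infty\le C\kappa(\ell)/p$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The recursion $\mbf A_\ell=\mbf D_\ell-\sum_{j=1}^{\ell-1}\mbf A_j\mbf D_{\ell-j}$ gives $\|\mbf A_\ell\|\le C$. The matrix $\mbf D_h$ is the sum of all products $\mbf A_{j_1}\mbf A_{j_2}\cdots$ with $j_1+j_2+\cdots=h$. Cutting each product at the last partial sum not exceeding $l$ gives, for $l,l'\ge d$,
\[
\mbf D_{l+l'}=\sum_{0\le i<j\le d}\mbf D_{l-i}\mbf A_j\mbf D_{l'+i-j}.
\]
So $\mu_l=\sup_{h\ge l}\|\mbf D_h\|$ satisfies $\mu_{2l+2d}\le C'\mu_l^2$. Choose a constant $l_0$ with $C'\mu_{l_0}\le1/2$, and put $l_{i+1}=2l_i+2d$. Then $C'\mu_{l_i}\le2^{-2^i}$ and $l_i\le2^i(l_0+2d)$, which proves (a).

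(b) Let $\mc H=p^{-1}\mc B^*\mc B$, and let $\mbf W_\ell$ be the Fourier coefficients of the left inverse $p^{-1}\mc H^{-1}\mc B^*$ of $\mc B$. For a matrix function $Q$ with Fourier coefficients $Q_\ell$, put $[Q]=\sup_\ell\|Q_\ell\|/\kappa(\ell)$. By \eqref{eq:k3}, $[QQ']\le C'[Q][Q']$ and $[\mc H]\le C$, and it suffices to show that $[\mc H^{-1}]\le C$.

We have $\Xi^{-1}\mbf I\preceq\mc H\preceq C''\mbf I$ with $C''\ge1$. Hence $R=\mbf I-\mc H/C''$ satisfies $\sup_\omega\|R(\omega)\|\le\varrho:=1-1/(\Xi C'')$. For $Q=R^{2^j}$, the norm $\|Q_\ell\|$ is at most the geometric mean of its two bounds $\varrho^{2^j}$ and $[Q]\kappa(\ell)$. Since $\vs>2$,
\[
[Q^2]\le2^{\vs+1}[Q]\sum_\ell\|Q_\ell\|\le C[Q]^{3/2}\varrho^{2^{j-1}}.
\]
Thus $x_j=[R^{2^j}]\varrho^{-2^j}$ satisfies $x_{j+1}\le Cx_j^{3/2}$, so $x_j\le\exp\{C(3/2)^j\}$. It follows that $C'[R^{2^j}]\le1/2$ for some constant $j$. The series $\mc H^{-1}=\sum_{i\ge0}R^i/C''$ then gives $[\mc H^{-1}]\le C$.
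\end{proof}

The next lemma bounds the number of blocks on which large shocks are still felt.

\begin{lem}
\label{lem:shadow}
Let $s_j=s_1+(j-1)b$ for $1\le j\le\Lambda$, and $w=\Lambda b$. Let $V_{jt}\ge0$, where the vectors $(V_{jt})_j$ are independent over $t\in\Z$. Let $\mc N$ be the number of $j$ with $\sum_tV_{jt}>x$. There is a constant $C_0$ such that the following hold when $\min(\Lambda,bx^2)\ge C_0$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $\|V_{jt}\|_\nu\le\kappa_b(s_j-t)$, then $\p(\mc N\ge\Lambda/16)\le Cw^{1-\nu\vs}x^{-\nu}+C(wx^2)^{-3\nu\vs}$.
\item If $V_{jt}=0$ for $t>s_j$, and $\E V_{jt}\le b^{-1/2}\rho^{s_j-t}$ otherwise, then $\p(\mc N\ge\Lambda/16)\le e^{-c\Lambda}$.
\end{enumerate}
\end{lem}

\begin{proof}
The variables $R_t=\sum_j\min(1,V_{jt}/x)$ are independent. As $\min(1,\cdot)$ is subadditive, $\mc N\le\sum_tR_t$.

(a) By \eqref{eq:k1}, $\|R_t\|_\nu\le C/(x\sqrt b)$ and $\sum_t\|R_t\|_\nu\le C\Lambda/(x\sqrt b)$. Hence $\sum_t\E R_t\le\Lambda/32$ and $\sum_t\E R_t^2\le C\Lambda/(bx^2)$. Following \citet{fn}, apply Bennett's inequality \citep[Theorem 2.9]{blm} to $\min(R_t,y)$. This gives, for $y,z>0$,
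\[
\p\Big(\sum_tR_t\ge\sum_t\E R_t+z\Big)\le\sum_t\p(R_t>y)+\Big(\frac{e\sum_t\E R_t^2}{yz}\Big)^{z/y}.
\]
Take $z=\Lambda/32$ and $y=z/(3\nu\vs)$. The last term is at most $C(wx^2)^{-3\nu\vs}$. For a given $t$, at most $y/4+1\le y/2$ indices $j$ have $|s_j-t|\le yb/8$, and together they contribute at most $y/2$ to $R_t$. Every other $j$ has $|s_j-t|\ge cw$, and so $\kappa_b(s_j-t)\le C(w+|t-s_1|)^{-\vs}$. Markov's inequality gives $\p(R_t>y)\le Cx^{-\nu}(w+|t-s_1|)^{-\nu\vs}$. Summing over $t$ proves (a).

(b) Let $Q_t=x^{-1}\sum_{j:s_j\ge t}\rho^{-(s_j-t)/2}V_{jt}$. The numbers $s_j-t$ in this sum are distinct non-negative integers, so
\[
R_t\le\sum_{i\ge0}\min(1,Q_t\rho^{i/2})\le C'\log(1+Q_t).
\]
Therefore $\E\exp(\sum_tR_t/C')\le\prod_t(1+\E Q_t)\le\exp\{C\Lambda/(x\sqrt b)\}$, and Markov's inequality completes the proof.
\end{proof}

Call a cell \emph{clean} if it lies within one segment of each component, and write $\bm\Gamma_x(\ell)$ for the autocovariance of $\mbf X_t$ there. Let $\mc F_s$ be generated by the shocks up to time $s$. For $U\subset\{1,\ldots,p\}$, put
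\[
|\mbf S|_U^2=\frac1{|U|^2}\sum_{i,i'\in U}|S_{ii'}|^2,\qquad
f_j^2=\frac1{b|U|}\sum_{i\in U}\sum_{t=s_j+1}^{s_j+b}\{\E(X_{it}\mid\mc F_{s_j})\}^2 .
\]

\begin{lem}
\label{lem:block}
In a clean cell, let $\mbf S_j=\sum_\ell\alpha_\ell\wh{\bm\Gamma}_j(\ell)$ and $\mbf S=\sum_\ell\alpha_\ell\bm\Gamma_x(\ell)$. Suppose that $|\alpha_\ell|\le1$ and that at most $\mathsf m\le b$ of the $\alpha_\ell$ are non-zero. Then
\[
\big\{\E(|\mbf S_j-\mbf S|_U^2\mid\mc F_{s_j})\big\}^{1/2}\le C\big(\sqrt{\mathsf m/b}+\mathsf mf_j^2\big).
\]
\end{lem}

\begin{proof}
Let $\mbf x_i\in\R^b$ be series $i$ on the block. The $(i,i')$ entry of $\mbf S_j$ is $b^{-1}\mbf x_i^\top\mbf T\mbf x_{i'}$, where $\mbf T$ is Toeplitz with $\|\mbf T\|\le\mathsf m$ and $|\mbf T|_2^2\le b\mathsf m$. Write $\mbf x_i=\mbf y_i+\mbf f_i$ with $\mbf f_i=\E(\mbf x_i\mid\mc F_{s_j})$. Then $\E|\mbf f_i|_2^2\le C\sum_{\ell\ge1}\ell\kappa(\ell)^2\le C$. Also $\mbf y_i=\mbf L_i\bm\eta$, where $\bm\eta$ collects the shocks in the block and $\mbf L_i\mbf L_i^\top\preceq\mathsf{Cov}(\mbf x_i)\preceq C\mbf I$.

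The coordinates of $\bm\eta$ are independent with bounded fourth moments. So $b^{-1}\mbf y_i^\top\mbf T\mbf y_{i'}$, which is independent of $\mc F_{s_j}$, has variance at most $Cb^{-2}|\mbf L_i^\top\mbf T\mbf L_{i'}|_2^2\le C\mathsf m/b$. Its mean is
\[
b^{-1}\E(\mbf x_i^\top\mbf T\mbf x_{i'})-b^{-1}\E(\mbf f_i^\top\mbf T\mbf f_{i'})=S_{ii'}+O(\mathsf m/b),
\]
because $\sum_\ell|\ell|\kappa(\ell)<\infty$. The cross term $b^{-1}\mbf y_i^\top\mbf T\mbf f_{i'}$ has conditional second moment at most $C\mathsf m^2|\mbf f_{i'}|_2^2/b^2$, and the other cross term is similar. Finally, $|b^{-1}\mbf f_i^\top\mbf T\mbf f_{i'}|\le\mathsf m|\mbf f_i|_2|\mbf f_{i'}|_2/b$. Average the squares over $U\times U$ and use $f_j/\sqrt b\le1/b+f_j^2$.
\end{proof}

\begin{lem}
\label{lem:adjust}
Let $\bullet=\xi$, and let $\bbS$ be the stationary covariance matrix that $\wh\bbS$ estimates in a clean cell. For a suitable constant $C_2$, the bound $|\wh\bbS-\bbS|_\infty\le6\epsilon$ implies $|\wh{\bm\Phi}-\bm\Phi^{[k]}|_\infty\le C(\epsilon+p^{-1/2})$.
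\end{lem}

\begin{proof}
We have $|\wt\bbS-\bbS|_\infty\le12\epsilon$, and $\bbS=\bbS_\chi+\bbS_\xi$ with $\|\bbS_\xi\|\le C$. Hence, uniformly over $\mbf x,\mbf x'\in\mc V$,
\begin{equation}
\label{eq:hedge}
(\mbf e-\mbf x)^\top\wt\bbS(\mbf e'-\mbf x')=\mbf e^\top\bbS_\xi\mbf e'+(\mbf e-\mbf x)^\top\bbS_\chi(\mbf e'-\mbf x')+O(\epsilon+p^{-1/2}).
\end{equation}
By Lemma~\ref{lem:filter}(b) and \eqref{eq:k3}, the stationary factor process of the cell satisfies $\bm\chi_t=\sum_\ell\mbf P_\ell\bm\chi_{t-\ell}$ with $|\mbf P_\ell|_\infty\le C\kappa(\ell)/p$. Take the row of this identity that corresponds to $\mbf e$, and keep the lags $|\ell|\le\bar m$. For $C_2$ large, this gives $\mbf x\in\mc V$ with
\[
(\mbf e-\mbf x)^\top\bbS_\chi(\mbf e-\mbf x)\le C\bar m^{2-2\vs}\le C\epsilon .
\]
By \eqref{eq:hedge} and minimality, the same quadratic form at $\wh{\mbf x}(\mbf e)$ is at most $C(\epsilon+p^{-1/2})$. Now evaluate \eqref{eq:hedge} at the minimisers and apply the Cauchy--Schwarz inequality to the term in $\bbS_\chi$.
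\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:pf:lower}

\subsubsection{A change that is equivalent to added noise}

Let $\gamma=7\delta$, which is small by \eqref{eq:lowcond}. Let $\bm\lambda\in\R^p$ be the indicator of $\{i>p/2\}$. Let $z_t$ and $\vep_{it}$ be independent standard Gaussians, and put $\mbf Z_t=(z_t,\vep_{1t},\vep_{2t})^\top$, with coordinates numbered $0,1,2$. The baseline model is $\mbf X_t=\bm\lambda z_t+\bm\vep_t$. We create a new segment by replacing $\mbf Z_t$ with $\mc C(L)\mbf Z_t$, for a filter $\mc C(L)=\sum_{\ell=0}^{m_0}\mbf C_\ell L^\ell$ chosen as follows.

If $\bullet=\chi$, let $m_0=\lfloor\gamma^{-1/(\vs-1)}\rfloor$ and
\[
\mc C(L)=\mathrm{diag}(1+\gamma\varphi(L),1,1),\qquad \varphi(L)=\frac1{m_0}\Big\{1+2\sum_{\ell=1}^{m_0-1}\Big(1-\frac\ell{m_0}\Big)L^\ell\Big\}.
\]
The coefficients of $\varphi$ are non-negative and sum to one, and $\gamma\varphi_\ell\le2m_0^{-\vs}\le2\kappa(\ell)$ for $\ell<m_0$. The real part of $\varphi(e^{-\iota\omega})$ is a multiple of the Fej\'er kernel, so it is non-negative. Evaluating at $\omega=0$ shows that the change has size at least $\gamma/(2\pi)\ge\delta$.

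If $\bullet=\xi$, let $m_0=1$, $\alpha=\gamma/(1+\gamma)$ and
\[
\mc C(L)=\begin{pmatrix}1&0&0\\0&\sqrt{1+\gamma}&0\\0&\alpha\sqrt{1+\gamma}\,L&\sqrt{1+\alpha}\end{pmatrix}.
\]
This turns $\bm\xi_t$ into a VAR(1) whose only non-zero coefficient is $\alpha$, in position $(2,1)$. The changes into and out of this regime both have size at least $\alpha\ge\delta$.

In both cases $m/14\le m_0\le m$, so $v_0=4\gamma/m_0$ satisfies $v\le v_0\le Cv$. With $\mbf C'_\ell$ denoting the coefficients of $\mc C(L)-\mbf I$, direct calculation gives
\begin{equation}
\label{eq:C}
\sum_\ell\|\mbf C'_\ell\|\le2\gamma,\qquad \sum_\ell|\mbf C'_\ell|_2^2\le\frac{2\gamma^2}{m_0},\qquad \sum_\ell\ell\,|\mbf C_\ell|_2^2\le2\gamma^2 .
\end{equation}
Moreover, as processes,
\begin{equation}
\label{eq:noise}
\mc C(L)\mbf Z_t\ \overset{d}{=}\ \mbf Z_t+\bm\zeta_t ,
\end{equation}
where $\bm\zeta$ is a centred stationary Gaussian process independent of $\mbf Z$. Its autocovariances vanish beyond lag $m_0$, and its coordinates have variance at most $v_0$. If $\bullet=\chi$, only coordinate $0$ of $\bm\zeta$ is non-zero, with spectral density $(|1+\gamma\varphi|^2-1)/(2\pi)\ge0$. If $\bullet=\xi$, then $\bm\zeta_t=\sqrt\gamma\,(0,z'_t,z'_{t-1})^\top$ for a further Gaussian white noise $z'$.

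\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
The null is the baseline model. An alternative applies $\mc C$ on one interval $(4Gj,4Gj+2G]$ with $1\le j<\lfloor n/(4G)\rfloor$. If $\bullet=\xi$, it may act on any one of $\lfloor p/4\rfloor$ disjoint pairs of coordinates in $[1,p/2]$. Each alternative has $K_\bullet=2$, and their number is $J_0\ge\max\{4,np_\bullet/(64G)\}$.

Reveal the (possibly filtered) series $z_t$ and $\vep_{it}$, $i\le p/2$, for $-m_0<t\le n$. The data are a function of these and of independent noise. Under the null the revealed vector is standard Gaussian. Under an alternative its covariance is $(\mbf I+\mbf T)(\mbf I+\mbf T)^\top=\mbf I+\mbf Q$, where $\|\mbf T\|\le2\gamma$ and $|\mbf T|_2^2\le4G\gamma^2/m_0$ by \eqref{eq:C}. So $\|\mbf Q\|\le1/2$, and the second moment of the likelihood ratio under the null is
\[
\det(\mbf I-\mbf Q^2)^{-1/2}\le\exp(|\mbf Q|_2^2)\le\exp(CG/N).
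\]
Distinct likelihood ratios are uncorrelated. For different pairs of coordinates they are independent. For different intervals, the later one has conditional mean one given the past, which determines the earlier one. The uniform mixture therefore has $\chi^2$-divergence at most $e^{CG/N}/J_0$ from the null. As $\log(np_\bullet/G)\le C\log J_0$, this is at most $1$ for small $c$. The total variation distance is then at most $1/2$, and the risk is at least $1/4$.
\end{proof}

\subsubsection{Construction of the echo}

Put $H=G$ for part (a) and $H=2r$ for part (b). In both cases, since $1/v=m/\delta$,
\begin{equation}
\label{eq:H}
\max(m_0,1/c)\le1/v\le H\le G\le cH^{2\vs-1}.
\end{equation}
Let $\bar\zeta=3\sqrt{v_0\log H}$, $M=(7H)^\vs\bar\zeta$ and $\varpi=M^{-\nu}$. Then $M^2\ge H^{2\vs-1}\ge G/c$, so $\varpi\le c/G$. Let $o_t$ be i.i.d.\ and independent of the Gaussians, equal to $\pm1$ with probability $\varpi/2$ each and to $0$ otherwise. Define
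\[
y_t=z_t+Mo_t,\qquad u_t=y_t/\sigma,\qquad \sigma^2=1+M^{2-\nu}\in[1,2].
\]
The common shock $u_t$ has mean $0$, variance $1$ and $\|u_t\|_\nu\le\sqrt\nu+1$. Put $\wt{\mbf Z}_t=(y_t,\vep_{1t},\vep_{2t})^\top$.

Place $J=\min\{\lfloor K/4\rfloor,\lfloor n/(20G)\rfloor\}\ge K/40$ consecutive \emph{units} of length $18G$ at the start of the sample. Within a unit, relabel time as $(-8G,10G]$, and call $(-2G,10G]$ its \emph{active part}. A unit has three parameters:
\begin{itemize}[noitemsep]
\item a time interval $S\subset(2H,8G]$, which is empty or has length at least $2G$;
\item an interval of lags $E\subset(H,6H]$, possibly empty;
\item vectors $\mbf h_\ell\in\R^3$, $\ell\in E$, supported on the same coordinates as $\bm\zeta$, with $|\mbf h_\ell|_\infty\le(7H)^{-\vs}$.
\end{itemize}
Within the unit set
\begin{equation}
\label{eq:Y}
\mbf Y_t=\wt{\mbf Z}_t+\mbf 1_{\{t\in S\}}(\mc C(L)-\mbf I)\wt{\mbf Z}_t+\mbf 1_{\{t>-2G\}}\sum_{\ell\in E}\mbf h_\ell\,y_{t-\ell},
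\end{equation}
and after the last unit set $\mbf Y_t=\wt{\mbf Z}_t$. The data are
\[
X_{1t}=Y_{1t},\qquad X_{2t}=Y_{2t},\qquad X_{it}=g_t\lambda_iY_{0t}+\vep_{it}\quad(i\ge3),
\]
where $g_t=2$ on active parts and $g_t=1$ elsewhere. The terms in $y$ form $\bm\chi_t$, and those in $\bm\vep$ form $\bm\xi_t$.

This model belongs to $\mc P_\bullet$. Indeed, $|\mbf h_\ell|_\infty\le\kappa(\ell)$, so the loadings are at most $12\kappa(\ell)$. Since $\sum_\ell|\mbf h_\ell|_\infty\le0.1$, we have $\mc B^*\mc B\ge4(0.9)^2\sigma^2|\bm\lambda|_2^2$ on active parts, while $\mc B^*\mc B=\sigma^2|\bm\lambda|_2^2\ge p/2$ elsewhere. So the ends of each active part are changes in $\bm\chi_t$ of size at least $1/6$. The ends of $S$ are changes in component $\bullet$ of size at least $\delta$; for $\bullet=\chi$, evaluation at $\omega=0$ gives at least $1.8\gamma/\pi$. There are at most $4J\le K$ changes, and all segments have length at least $2G$.

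Every shock in \eqref{eq:Y} is dated within the unit, so different units are independent. Given $E$, we draw $(M\mbf h_\ell)_{\ell\in E}$ from the law of $(\bm\zeta_\ell)_{\ell\in E}$ conditioned on $\max_{\ell\in E}|\bm\zeta_\ell|_\infty\le\bar\zeta$. This respects the bound on $\mbf h_\ell$.

For $0<\tau\le H$, let $O_\tau$ be the event that $o_\tau=1$ and that $o_t=0$ at all other times of the unit. Then $\p(O_\tau)\ge\varpi/4$. With $\bm\zeta'$ an independent copy of $\bm\zeta$, let $\mathsf Q_\tau(S,S')$ be the law, on the unit, of
\[
\mbf Z_t+\mbf 1_{\{t=\tau\}}(M,0,0)^\top+\mbf 1_{\{t\in S\}}\bm\zeta_t+\mbf 1_{\{t\in S'\}}\bm\zeta'_t .
\]
In this law the true segment and the echo play symmetric roles.

\begin{lem}
\label{lem:echo}
Fix $S$, $E$ and $\tau$. The law of $\mbf Y$ on the unit, given $O_\tau$ and averaged over $\mbf h$, is within total variation distance $1/4$ of $\mathsf Q_\tau(S,\tau+E)$.
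\end{lem}

\begin{proof}
For $t\in S$ we have $t-m_0>H\ge\tau$, so the jump does not enter the second term of \eqref{eq:Y}. On $O_\tau$, therefore,
\[
\mbf Y_t=\mbf 1_{\{t=\tau\}}(M,0,0)^\top+\mbf 1_{\{t\in\tau+E\}}M\mbf h_{t-\tau}+\big((\mbf I+\mbf T_0+\mbf T_1)\mbf Z\big)_t ,
\]
where $\mbf T_0$ and $\mbf T_1$ are the matrices of the second and third terms of \eqref{eq:Y}. We make three replacements, bounding the cost of the first two by Pinsker's inequality.

First, fix $\mbf h$ and delete $\mbf T_1$. The matrix $\mbf T_0$ is block lower triangular with $\|\mbf T_0\|\le2\gamma\le1/2$, and $\mbf T_1$ is strictly block lower triangular. So the Kullback--Leibler divergence equals $\frac12|(\mbf I+\mbf T_0)^{-1}\mbf T_1|_2^2\le2|\mbf T_1|_2^2$. The cost is at most $|\mbf T_1|_2\le\{120GH(7H)^{-2\vs}\}^{1/2}$.

Second, replace $(\mbf I+\mbf T_0)\mbf Z$ by $\mbf Z+\mbf 1_S\bm\zeta$. By \eqref{eq:noise}, the two covariance matrices agree on $S\times S$. They also agree on $S^c\times S^c$. On $S\times S^c$ the second is zero, while the first contains $\mbf C_\ell$ at most $\ell$ times. By \eqref{eq:C}, their difference has $|\cdot|_2\le2\gamma$. The second matrix dominates $\mbf I$, so the eigenvalues $1+x_i$ of the first relative to the second satisfy $\sum x_i^2\le4\gamma^2$. The divergence is $\frac12\sum\{x_i-\log(1+x_i)\}\le2\gamma^2$, and the cost is at most $\gamma$.

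Third, remove the conditioning from the law of $\mbf h$. At most $10H$ Gaussian coordinates are involved, so the cost is at most $20H\exp\{-\bar\zeta^2/(2v_0)\}=20H^{-7/2}$.

By stationarity of $\bm\zeta$, the resulting law is $\mathsf Q_\tau(S,\tau+E)$. By \eqref{eq:H}, the three costs sum to at most $1/4$ when $c$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (b)]
We draw the parameters independently across units. In each unit, let $s$ and $l$ be independent and uniform on $(2H,4H]$ and $(H,4H]$. Note that $s-\tau\in(H,4H]$ for all $s\in(2H,4H]$ and $0<\tau\le H$. We reveal $\mbf Y$, which can only lower the Bayes risk. The posterior then factorises over the units.

(a) With probability $1/2$ take $S=(s,s+2G]$ and $E=\emptyset$. Otherwise take $S=\emptyset$ and $E=(l,l+2G]$. Let $e_*$ be the Bayes error for deciding whether $S=\emptyset$ in one unit.

For each $(\tau,s)$, pair two outcomes: the first type with this $s$, together with $O_\tau$; and the second type with $l=s-\tau$, together with $O_\tau$. Since $\mathsf Q_\tau(S,\emptyset)=\mathsf Q_\tau(\emptyset,S)$, Lemma~\ref{lem:echo} puts their two laws within distance $1/2$. The two conditional error probabilities of any rule thus sum to at least $1/2$. There are $2H^2$ disjoint pairs, and each outcome has probability at least $\varpi/(24H)$. Hence $e_*\ge H\varpi/24$.

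The number $K_\bullet$ determines the parity of the number of units with $S\ne\emptyset$. Let $e_1,\ldots,e_J\le1/2$ be the posterior error probabilities of the units. They are independent with mean $e_*$. The best guess of the parity is wrong with posterior probability $\frac12\{1-\prod_j(1-2e_j)\}$. Therefore
\[
\mc R_\bullet(\infty)\ge\tfrac12\{1-(1-2e_*)^J\}\ge c\min(1,JH\varpi).
\]

(b) Take $S=(s,8G]$ and $E=(l,5H]$. Let $e_*$ be the Bayes error for estimating $s$ to within $r$ in one unit. For $0<\tau\le H$, $x\in(4r,5r]$ and $x'\in(7r,8r]$, pair the outcomes $(s,l)=(x,x'-\tau)$ and $(s,l)=(x',x-\tau)$, each together with $O_\tau$. We claim that
\[
\mathsf Q_\tau\big((x,8G],(x',\tau+5H]\big)=\mathsf Q_\tau\big((x',8G],(x,\tau+5H]\big).
\]
Both laws are Gaussian with the same mean. For $t\le t'$, their covariances differ by
\[
\mathsf{Cov}(\bm\zeta_t,\bm\zeta_{t'})\,\mbf 1_{\{x<t\le x'\}}\mbf 1_{\{\tau+5H<t'\le8G\}} .
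\]
This vanishes, because the indicators force $t'-t>H\ge m_0$.

By Lemma~\ref{lem:echo}, the paired outcomes have laws within distance $1/2$, while $x'-x>2r$. There are $Hr^2=H^3/4$ disjoint pairs, and each outcome has probability at least $\varpi/(24H^2)$. Hence $e_*\ge H\varpi/192$. Every unit has the same number of change points, so success requires all $J$ values of $s$ to be estimated to within $r$. Thus
\[
\mc R_\bullet(r)\ge1-(1-e_*)^J\ge c\min(1,JH\varpi).
\]
Both parts follow, since $J\ge K/40$ and $H\varpi\asymp\psi(H)\log^{-\nu/2}H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We fix $C_2$ by Lemma~\ref{lem:adjust}, then choose $c_1$, $c_2$ and $C_1$ in this order, and choose the constant $C$ of the theorem last. By taking it large, we may assume that $b/N$, and hence $ba^2=c_2^2b/(N\delta)$, exceeds any given constant. Note that $w\asymp r$.

Since $m\delta\le1$, we have $v^{-3}\le N^2\le r^2$, and so $wa^2\ge cr^{1/3}$. Also $r^{-\nu\vs}\le\psi(r)$. The bound in Lemma~\ref{lem:shadow}(a) is therefore at most
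\begin{equation}
\label{eq:use}
C\psi(r)\ \text{ when }x\asymp a,\qquad Cp^{-\nu/2}\psi(r)\ \text{ when }x\asymp a\sqrt p .
\end{equation}

\paragraph{Cells near change points are kept.} By Assumption~\ref{assum} and \eqref{eq:k3},
\[
\wh f_j\le C\sum_{t\in\Z}\kappa_b(s_j-t)\big(|\mbf u_t|_2+p^{-1/2}|\bm\vep_t|_2\big).
\]
The variables in brackets are independent with $\|\cdot\|_\nu\le C$. By \eqref{eq:use}, any given cell is discarded with probability at most $C\psi(r)$. For each $\theta_{\bullet,k}$, consider the triple containing it and the two triples on either side. Outside an event of probability $CK\psi(r)$, none of their cells is discarded.

\paragraph{The screening statistic controls the echo.} Fix a clean cell and a set $U$. Let $I=(\theta,\theta']$ be the factor segment containing the cell, and $k$ its index. By the triangle inequality and \eqref{eq:k2},
\begin{equation}
\label{eq:f}
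f_j\le C\sum_t\kappa_b(s_j-t)|\mbf u^{[k]}_t|_2+\sum_{t\le s_j}V_{jt},\qquad
V_{jt}^2=\frac1{b|U|}\sum_{i\in U}\sum_{t'=s_j+1}^{s_j+b}(\mbf D_{t'-t}\bm\Gamma^{1/2}\bm\vep_t)_i^2 ,
\end{equation}
where $\mbf D_\ell$ and $\bm\Gamma$ belong to the VAR segment of the cell. By Lemma~\ref{lem:filter}(a), $\E V_{jt}\le Cb^{-1/2}\rho^{s_j-t}$. By Lemma~\ref{lem:filter}(b),
\[
\mbf u^{[k]}_t=\sum_{t'\in I}\mbf W_{t-t'}\mbf X_{t'}-\sum_{t'\in I}\mbf W_{t-t'}\bm\xi_{t'}+\sum_{t'\notin I}\mbf W_{t-t'}\bm\chi^{[k]}_{t'},\qquad \|\mbf W_\ell\|\le\frac{C\kappa(\ell)}{\sqrt p}.
\]
We insert the three sums into \eqref{eq:f} in turn, using \eqref{eq:k3} each time.

The first sum contributes at most $C\wh f_j$.

The second sum equals $\sum_i\bm\Pi_{ti}\bm\vep_i$, for deterministic matrices with at most $q$ rows and $\|\bm\Pi_{ti}\|\le Cp^{-1/2}\kappa(t-i)$. It contributes at most $C\sum_iV'_{ji}$, where $V'_{ji}=\sum_t\kappa_b(s_j-t)|\bm\Pi_{ti}\bm\vep_i|_2$. Rosenthal's inequality gives $\|\mbf x^\top\bm\vep_i\|_\nu\le C|\mbf x|_2$ for any fixed $\mbf x$. Hence $\|V'_{ji}\|_\nu\le Cp^{-1/2}\kappa_b(s_j-i)$.

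For the third sum, note that $s_j$ is at distance at least $w$ from both $\theta$ and $\theta'$, and that $p^{-1/2}|\bm\chi^{[k]}_{t'}|_2\le\Xi\sum_\ell\kappa(\ell)|\mbf u_{t'-\ell}|_2$. It therefore contributes at most $C(\Upsilon_\theta+\Upsilon_{\theta'})$, where $\Upsilon_\theta=\sum_t(w+|t-\theta|)^{-\vs}|\mbf u_t|_2$.

Altogether, for a constant $C_3$ that does not depend on the tuning,
\begin{equation}
\label{eq:f2}
f_j\le C_3\Big(\wh f_j+\Upsilon_\theta+\Upsilon_{\theta'}+\sum_tV'_{jt}+\sum_{t\le s_j}V_{jt}\Big).
\end{equation}

\paragraph{Clean cells that are kept are accurate.} If $\bullet=\chi$, we use Lemma~\ref{lem:block} with $U=\{1,\ldots,p\}$ and $\mathsf m=2\bar m+1$, once for each frequency. If $\bullet=\xi$, we use it with $U=\{i,i'\}$ and $\mathsf m=1$, once for each entry and lag. Over all cells there are at most $(np_\bullet)^2$ such statistics. We exclude four events.
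\begin{enumerate}[label=(E\arabic*)]
\item \emph{$\Upsilon_\theta>a$ for some end point $\theta$ of a factor segment.} Apply Lemma~\ref{lem:shadow}(a) with $s_1=\theta$, using the variables $(w+|t-\theta|)^{-\vs}|\mbf u_t|_2$ for every $j$. By \eqref{eq:k1} they have $\|\cdot\|_\nu\le C\kappa_b(s_j-t)$, since $b+|s_j-t|\le w+|t-\theta|$. By \eqref{eq:use}, the event has probability at most $C(K+2)\psi(r)$.

\item \emph{In some clean cell, $\sum_tV'_{jt}>a$ for at least $\Lambda/16$ blocks.} These variables do not depend on $U$. By \eqref{eq:use}, the probability is at most $C(n/r)p^{-\nu/2}\psi(r)$.

\item \emph{For some clean cell and statistic, $\sum_{t\le s_j}V_{jt}>a$ for at least $\Lambda/16$ blocks.} By Lemma~\ref{lem:shadow}(b), the probability is at most $(np_\bullet)^2e^{-c\Lambda}$.

\item \emph{For some clean cell and statistic, at least $\Lambda/4$ blocks have both $f_j\le5C_3a$ and $|\mbf S_j-\mbf S|_U>\epsilon$.} The ratio $\mathsf m/m$ is bounded in terms of $c_1$. So for $c_2$ small and $b/N$ large, the bound of Lemma~\ref{lem:block} is at most $\epsilon/3$ whenever $f_j\le5C_3a$. The indicator for block $j$ is then $\mc F_{s_j+b}$-measurable, with conditional mean at most $1/9$ given $\mc F_{s_j}$. By the Azuma--Hoeffding inequality, the probability is at most $(np_\bullet)^2e^{-c\Lambda}$.
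\end{enumerate}
For $C_1$ large, (E3) and (E4) together have probability at most $n^{-\nu\vs}\le\psi(r)$. The total probability excluded so far is thus within the bound claimed in (a).

Outside these events, take a clean cell that is not discarded. By \eqref{eq:f2}, fewer than $3\Lambda/16$ of its blocks have $f_j>5C_3a$. So for each statistic, more than half of the blocks have $|\mbf S_j-\mbf S|_U\le\epsilon$. If $\bullet=\chi$, the property of the median and the decay of the autocovariances give
\[
\|\wh{\bm\Phi}-\bm\Phi^{[k]}\|_\chi\le3\epsilon+C\bar m^{1-\vs}+C/p\le C(\epsilon+1/p).
\]
If $\bullet=\xi$, we get $|\wh\bbS-\bbS|_\infty\le6\epsilon$, and Lemma~\ref{lem:adjust} applies. For $c_1$ small, \eqref{eq:floor} gives in both cases
\begin{equation}
\label{eq:acc}
\|\wh{\bm\Phi}-\bm\Phi^{[k]}\|_\bullet\le\Delta/20 ,
\end{equation}
where $k$ now indexes the segment of component $\bullet$ that contains the cell.

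\paragraph{Neighbouring targets are separated.} We claim that $\|\bm\Phi^{[k]}-\bm\Phi^{[k-1]}\|_\bullet\ge\Delta$. If $\bullet=\chi$, the function $\bm\Sigma^{[k]}_\chi/p$ is $C$-Lipschitz in $\omega$, as $\vs>2$. The distance on the grid is then at least $\delta-C/n\ge\delta/2\ge\Delta$. If $\bullet=\xi$, the claim follows from $\|\bm\beta^{[k-1]}\|_1\le\Xi$ and the identity
\[
\mathbb G^{[k]}(\bm\beta^{[k]}-\bm\beta^{[k-1]})=(\mbf g^{[k]}-\mbf g^{[k-1]})-(\mathbb G^{[k]}-\mathbb G^{[k-1]})\bm\beta^{[k-1]} .
\]

\paragraph{Conclusion of (a).} A triple is shorter than $2G$, so it contains at most one change of each component, and hence a clean cell. Label each accepted triple by the segment of $\bullet$ that contains its first clean cell. The labels are non-decreasing in time. By \eqref{eq:acc}, an accepted triple with label $k$ has value within $3\Delta/20$ of $\bm\Phi^{[k]}$. So values with equal labels are at most $0.3\Delta$ apart, and values with consecutive labels are at least $0.7\Delta$ apart.

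The five triples around $\theta_{\bullet,k}$ have total length $45w<2G$, so they contain at most one other change point. On each side of the central triple, one of the two triples therefore has three clean cells. These are not discarded, so the triple is accepted by \eqref{eq:acc}. Hence no label is skipped, and the label passes from $k-1$ to $k$ between two of these five triples. Step 3 declares exactly one change point there, within $27w\le r$ of $\theta_{\bullet,k}$, and declares none between triples with equal labels.

\paragraph{Proof of (b).} No cell is discarded, and we use \eqref{eq:f} in place of \eqref{eq:f2}. In a given cell, the number of blocks with $\sum_t\kappa_b(s_j-t)|\mbf u_t|_2>a$ is at most $\sum_tx_t|\mbf u_t|_2$, where $x_t=a^{-1}\sum_j\kappa_b(s_j-t)$. By \eqref{eq:k1}, $x_t\le1$ and $\sum_tx_t\le C\Lambda/(a\sqrt b)$. Jensen's inequality gives $\E e^{x_t|\mbf u_t|_2}\le(\E e^{|\mbf u_t|_2})^{x_t}\le e^{Cx_t}$. So this number reaches $\Lambda/16$ with probability at most $e^{-c\Lambda}$. We exclude this event for every cell, in place of (E1) and (E2). For $C_1$ large the total excluded probability is at most $n^{-\nu\vs}$, and the rest of the argument is unchanged. \qed

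\subsection{Proof of Corollary~\ref{cor}}

We have $K\psi(x)=(G^{\mathrm{echo}}_\bullet/x)^{\nu\vs-1}$, so (a) follows from Theorem~\ref{thm:upper}(a).

In (b), the first case is Theorem~\ref{thm:lower}(c). It includes every $G<1/v$, because $1/v=\delta N\le cN$. Otherwise $G\ge1/v\ge3$ and $G\log^{2/7}G\le G^{\mathrm{echo}}_\bullet$. Since $\nu>4$ and $\vs>2$,
\[
K\psi(G)\ge(\log G)^{2(\nu\vs-1)/7}\ge(\log G)^{\nu/2},
\]
and Theorem~\ref{thm:lower}(a) applies. \qed

\end{document}
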